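# Exact second-order complementarity under an error bound: attaining the strongest closed optimality condition with a vanishing linear perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order sequential optimality conditions drive infeasibility and complementarity residuals to zero. We study the condition in which these residuals are exactly zero. For twice continuously differentiable problems, and at points where a local error bound holds, we prove that it is the strongest necessary optimality condition that is closed under perturbations of the point and of the objective function. Penalty and barrier methods can miss it, even over a half-space. Our main result is that a vanishing linear term repairs this. Let the barrier parameter, or the reciprocal of the penalty parameter, be a geometrically decreasing sequence $\varepsilon_k$. Add $\varepsilon_k^\beta\xi^{\mathsf T}x$ to the $k$-th subproblem, where $0<\beta<1/(2n)$ and $n$ is the number of variables, and compute an approximate second-order point with gradient tolerance $O(\sqrt{\varepsilon_k})$. Then, for almost every $\xi$, the condition holds at all feasible limit points that satisfy the error bound (for an augmented Lagrangian method) or the Mangasarian-Fromovitz condition (for an interior point method). No rank, analyticity or genericity assumption is made on the problem. For the augmented Lagrangian method, the statement is false when $\beta>1/(2n)$. Under the error bound, we also characterize geometrically when the condition implies classical second-order stationarity.

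**Keywords:** second-order optimality conditions, tangent multipliers, global convergence, error bounds, constraint qualifications.

## 1 Introduction

This paper asks how much second-order optimality can be guaranteed at the limit points of penalty-type algorithms for smooth constrained optimization. The classical target is the Weak Second-order Optimality Condition (WSOC), which requires the Hessian of the Lagrangian to be positive semidefinite on the critical subspace. It may fail at local minimizers under the Mangasarian-Fromovitz constraint qualification (MFCQ), see [6]. Convergence to WSOC points has therefore been proved under additional assumptions, typically of constant rank type ([5]).

Sequential optimality conditions have been used to weaken these assumptions. After the condition AKKT2 of [3], Haeser [11] introduced CAKKT2, where the critical subspace is represented by *tangent multipliers* whose growth is limited by a second-order complementarity measure. Another strengthening of AKKT2 appears in [13]. In [12] it is argued that current algorithms face a theoretical limitation beyond the constant rank case, because they do not control tangent multipliers directly. The weakest constraint qualification for the unmodified second-order augmented Lagrangian method was identified in [1], and the most recent sufficient conditions for it are in [4]. It is natural to ask whether there is a strongest condition of this kind, and whether these algorithms can be made to reach it.

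To see what is at stake, consider the problem

$$
\begin{array}{ll}\text{Minimize}& x_3+\frac13x_1^2-\frac1{12}x_2^2,\\ \text{subject to}& x_3\ge0,\quad x_3+(x_1+x_2)^2\ge0,\quad x_3+(x_1-x_2)^2\ge0.\end{array}\tag{1}
$$

The feasible set is a half-space, MFCQ holds, and the objective has negative curvature along a feasible line through the origin. Nevertheless, the logarithmic barrier function and the quadratic penalty function both have strict local minimizers converging to the origin (Example 3.1). The last two constraints are almost active at these minimizers, and their tangent multipliers supply curvature that the feasible set does not have. Small complementarity residuals do not prevent this. Residuals equal to zero would.

We call the condition with zero infeasibility and zero first- and second-order complementarity residuals *exact CAKKT2* (ECAKKT2). For twice continuously differentiable data, and at feasible points where a local error bound holds, we prove the following.

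- ECAKKT2 is necessary for local optimality, and it implies every closed necessary condition (Theorem 4.1). This class includes the conditions of [3, 11] and the new condition of [13], for any description of the feasible set.
- It holds at limit points of second-order augmented Lagrangian methods and, under MFCQ, of interior point methods, if a linear term in almost any direction is added to the subproblems (Theorems 2.1 and 3.1). This term, the tolerances and the barrier or reciprocal penalty parameter must vanish according to a schedule that involves only the dimensions of the problem. The threshold $1/(2n)$ for the exponent in this schedule cannot be raised in Theorem 2.1 (Example 3.2).
- It implies WSOC for all objective functions exactly when the critical subspace is inner semicontinuous along the feasible set (Theorem 4.2).

Some first-order assumption such as the error bound is needed for the algorithmic result (Example 3.3).

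Linear perturbations are a classical tool. Spingarn and Rockafellar [15] perturb both the objective and the constraints, and Drusvyatskiy, Ioffe and Lewis [9] treat semi-algebraic problems, also with fixed constraints. These results describe exact critical points of almost every *perturbed* problem. To conclude something about the *given* problem, the perturbation must vanish, and one must know in advance how accurately to solve each perturbed problem. We settle this with a volume estimate, in the spirit of Yomdin's quantitative Sard theorem [16], and a construction that turns approximate complementarity into exact complementarity.

Section 2 defines the condition and proves the main theorem. Section 3 applies it to algorithms and examines its hypotheses. Section 4 measures the strength of the condition, and Section 5 concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $e_i$ for the canonical vectors and $\lambda_{min}$ for the least eigenvalue. For $G:\mathbb R^n\to\mathbb R^m$, the matrix $\nabla G(x)$ has columns $\nabla G_i(x)$. Volume and "almost every" refer to Lebesgue measure.

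## 2 Optimality condition

We consider the problem

$$
\begin{array}{ll}\text{Minimize}&f(x),\\ \text{subject to}&g_i(x)=0,\ i\in\mathcal E,\qquad g_i(x)\le0,\ i\in\mathcal I,\end{array}\tag{2}
$$

where $\mathcal E$ and $\mathcal I$ partition $\{1,\dots,m\}$ and all functions belong to $C^2(\mathbb R^n)$. Let $\Omega$ be the feasible set, $\Lambda:=\{\lambda\in\mathbb R^m:\lambda_i\ge0,\ i\in\mathcal I\}$ and $L(x,\lambda):=f(x)+\lambda^{\mathsf T}g(x)$. Derivatives of $L$ are taken in $x$. For $y\in\Omega$, define

$$
\begin{gathered}
A(y):=\{i:g_i(y)=0\},\qquad \Lambda(y):=\{\lambda\in\Lambda:\lambda_i=0,\ i\notin A(y)\},\\
S(y):=\{d:\nabla g_i(y)^{\mathsf T}d=0,\ i\in A(y)\}.
\end{gathered}
$$

The point $y$ satisfies WSOC if, for some $\lambda\in\Lambda(y)$, we have $\nabla L(y,\lambda)=0$ and $\nabla^2L(y,\lambda)$ is positive semidefinite on the critical subspace $S(y)$. It satisfies MFCQ if $\lambda=0$ is the only element of $\Lambda(y)$ with $\nabla g(y)\lambda=0$.

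For $\lambda\in\Lambda$ and tangent multipliers $\theta\in\mathbb R^m_+$, let

$$
\begin{aligned}
V(x)&:=\max\{0,\ |g_i(x)|\ (i\in\mathcal E),\ g_i(x)\ (i\in\mathcal I)\},\\
Q(x,\lambda,\theta)&:=\nabla^2L(x,\lambda)+\sum_i\theta_i\nabla g_i(x)\nabla g_i(x)^{\mathsf T},\\
\Gamma(x,\lambda,\theta)&:=V(x)+\sum_i|\lambda_ig_i(x)|+\sum_i\theta_ig_i(x)^2.
\end{aligned}
$$

Following [11], $x^*\in\Omega$ is a CAKKT2 point if there are $x^k\to x^*$, $\lambda^k\in\Lambda$ and $\theta^k\ge0$ with

$$
\nabla L(x^k,\lambda^k)\to0,\qquad\liminf_k\lambda_{min}(Q(x^k,\lambda^k,\theta^k))\ge0,\qquad\Gamma(x^k,\lambda^k,\theta^k)\to0.
$$

**Definition 2.1.** The point $x^*$ is an *exact CAKKT2* (ECAKKT2) point if these sequences can be chosen with $\Gamma(x^k,\lambda^k,\theta^k)=0$ for all $k$.

A symmetric matrix that is positive definite on the kernel of a matrix $B$ becomes positive definite when a large multiple of $B^{\mathsf T}B$ is added (see [11, Proposition 2.1]). Hence ECAKKT2 holds if, and only if, there are $\Omega\ni y^k\to x^*$, $\nu^k\in\Lambda(y^k)$ and $\delta_k\to0^+$ with

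$$
\nabla L(y^k,\nu^k)\to0,\qquad d^{\mathsf T}\nabla^2L(y^k,\nu^k)d\ge-\delta_k\|d\|^2\ \text{ for all }d\in S(y^k).\tag{3}
$$

Each $y^k$ is thus feasible and is tested on its own critical subspace.

**Definition 2.2.** The *error bound* holds at $x^*\in\Omega$, with constant $\kappa>0$, if $\operatorname{dist}(z,\Omega)\le\kappa V(z)$ for all $z$ near $x^*$.

The error bound then holds with the same constant at all nearby feasible points. It is implied by MFCQ ([14]).

We will use positive sequences $\varepsilon_k\to0$, with $\varepsilon_k\le1/4$, and $\sigma_k\to0$ such that

$$
\sum_k\frac{\sqrt{\varepsilon_k}\,|\log\varepsilon_k|^{n+m}}{\sigma_k^{\,n}}<+\infty.\tag{4}
$$

If $\varepsilon_k$ decreases geometrically, one may take $\sigma_k:=1/k$, or $\sigma_k:=\varepsilon_k^\beta$ with $0<\beta<1/(2n)$. Our main result is the following.

**Theorem 2.1.** *Assume (4). There is a set $N\subset\mathbb R^n$ of measure zero, depending only on $f$, $g$, $\{\varepsilon_k\}$ and $\{\sigma_k\}$, with the following property. Let $\xi\notin N$ and let the error bound hold at $x^*\in\Omega$ with constant $\kappa$. Suppose that, for $k$ in an infinite set, there are $x^k\to x^*$, $\lambda^k\in\Lambda$, $\theta^k\ge0$ and $\mu_k\in(0,\varepsilon_k]$ such that*

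*i) $\nabla L(x^k,\lambda^k)+\sigma_k\xi=O(\sqrt{\varepsilon_k})$,*

*ii) $\liminf_k\lambda_{min}(Q(x^k,\lambda^k,\theta^k))\ge0$,*

*iii) $\Gamma(x^k,\lambda^k,\theta^k)=O(\mu_k)$, $\lambda^k=O(1)$ and $\theta^k=O(1/\mu_k)$.*

*Then $x^*$ is an ECAKKT2 point of (2), and (3) holds with $\|\nu^k\|_1\le\kappa(\|\nabla f(x^*)\|+2)$.*

The proof uses two lemmas. The first combines exact penalization with a classical second-order condition.

**Lemma 2.1.** *Let $y$ be a local minimizer of $\psi\in C^2(\mathbb R^n)$ over $\Omega$, at which the error bound holds with constant $\kappa$. For each $d\in S(y)$ there is $\nu\in\Lambda(y)$ with $\|\nu\|_1\le\kappa(\|\nabla\psi(y)\|+1)$ and*

$$
\nabla\psi(y)+\nabla g(y)\nu=0,\qquad d^{\mathsf T}\Big(\nabla^2\psi(y)+\sum_i\nu_i\nabla^2g_i(y)\Big)d\ge0.
$$

**Proof:** Let $\ell:=\kappa(\|\nabla\psi(y)\|+1)$. Comparing $z$ with a nearest point of $\Omega$ gives $\psi(z)+\ell V(z)\ge\psi(y)$ for $z$ near $y$. Hence $(y,0)$ locally minimizes $\psi(z)+\ell t$ subject to $t\ge0$, $g_i(z)\le t$ for all $i$, and $-g_i(z)\le t$ for $i\in\mathcal E$. This problem satisfies MFCQ. Therefore it has Lagrange multipliers, and for each critical direction one of them makes the Hessian form of the Lagrangian nonnegative in that direction ([7, Proposition 5.48]).

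The components of any such multiplier add up to $\ell$. Subtracting the two components attached to each equality yields $\nu\in\Lambda(y)$ with $\|\nu\|_1\le\ell$ and $\nabla\psi(y)+\nabla g(y)\nu=0$. In particular $\nabla\psi(y)^{\mathsf T}d=0$, so $(d,0)$ is critical and the result follows. □

The second lemma bounds the volume of the harmful perturbations. These are the ones for which some combination of almost active constraints has an almost vanishing gradient, but definite curvature in an almost critical direction. For weights $\omega\in[0,1]^m$, write $g^\omega:=(\omega_1g_1,\dots,\omega_mg_m)$. Given an integer $M\ge1$ and $s\in(0,1/2]$, let $B_M(s)$ be the set of $v\in\mathbb R^n$ for which there are weights $\omega$, a unit vector $d$, and $x\in\mathbb R^n$, $p,q\in\mathbb R^m$ of norm at most $M$, such that $G:=g^\omega$ satisfies

$$
\begin{gathered}
\|G(x)\|\le Ms^2,\qquad\|\nabla f(x)+v+\nabla G(x)p\|\le Ms,\\
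\|\nabla G(x)^{\mathsf T}d\|\le Ms,\qquad\|\nabla G(x)q\|\le Ms,\qquad\Big|\sum_iq_i\,d^{\mathsf T}\nabla^2G_i(x)d\Big|\ge\frac1M.
\end{gathered}\tag{5}
$$

The sets $B_M(s)$ are compact, and they are bounded uniformly in $s$.

**Lemma 2.2.** *For each $M$ there is $C$ such that $\operatorname{vol}B_M(s)\le Cs|\log s|^{n+m}$ for all $s\in(0,1/2]$.*

**Proof:** Below, $C$ denotes constants that depend only on $M$, $f$ and $g$. We first divide the solutions of (5) into $O(|\log s|^{n+m})$ classes.

Replace each $\omega_i$ by the least power of two $\omega_i'\ge\max\{\omega_i,s^2\}$, and multiply $p_i$ and $q_i$ by $\omega_i/\omega'_i$. The expressions in (5) containing $p$ or $q$ do not change. Since $\omega'_i\le2(\omega_i+s^2)$, the other two inequalities persist with a larger $M$, independent of $s$. It is therefore enough to consider $O(|\log s|^m)$ weight vectors.

Let $a_1(x)\ge\dots\ge a_n(x)$ be the square roots of the eigenvalues of $\nabla G(x)\nabla G(x)^{\mathsf T}$. By (5), $a_n(x)\le Ms$. For $1\le i<n$, let $t_i$ be the largest number of the form $2^js$, with integer $j\ge0$, not exceeding $\max\{a_i(x),s\}$. There are $O(|\log s|^{n-1})$ possible vectors $(t_1,\dots,t_{n-1})$. Fix this vector and the weights, and let $X$ be the set of points $x$ occurring in this class. We show that the corresponding vectors $v$ lie in a set of volume at most $Cs$.

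Put $t_n:=s$, and let $t_0\ge2M$ be a constant bounding all possible $t_i$. Then $t_0\ge t_1\ge\dots\ge t_n$. For $x\in X$ and $1\le i\le n$ we have $a_i(x)\le Ct_i$, and $a_i(x)\ge t_i$ whenever $t_i>s$.

*Claim. For $r=0,\dots,n-1$, each $Y\subset X$ of diameter at most $t_r$ is a union of at most $C(t_r/t_{r+1})^{n-r-1}$ sets of diameter at most $t_{r+1}$.*

Let $\eta\in(0,1)$ be a small constant, chosen below. If $t_r\le s/\eta$, then $t_r/t_{r+1}\le1/\eta$ and the claim is clear. Assume $t_r>s/\eta$. Attach to each $x\in Y$ a pair $(d,q)$ from (5). Split $Y$ into cells on which $x$ varies by at most $\eta t_r$, and $d$ and $q$ by at most $\eta$. The number of cells needed depends only on $\eta$, $M$, $n$ and $m$. The constants in the next three displayed estimates do not depend on $\eta$.

Fix a cell and a triple $(x^0,d^0,q^0)$ in it. Let $P$ be the orthogonal projector onto the span of $r$ leading eigenvectors of $\nabla G(x^0)\nabla G(x^0)^{\mathsf T}$. Then $t_r\|Pu\|\le\|\nabla G(x^0)^{\mathsf T}u\|$ for all $u$, and in particular $\|Pd^0\|\le M\eta$. Let $h:=\sum_iq^0_i\nabla^2G_i(x^0)d^0$ and $\bar h:=h-Ph$. For small $\eta$,

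$$
\|\bar h\|\ge|\bar h^{\mathsf T}d^0|\ge\frac1M-C\eta\ge\frac1{2M}.
$$

Take triples $(x,d,q)$ and $(x',d',q')$ in the cell, and let $u:=x'-x$. Since $\|G(x')-G(x)-\nabla G(x^0)^{\mathsf T}u\|\le C\eta t_r\|u\|$,

$$
\|Pu\|\le2Ms^2/t_r+C\eta\|u\|\le Cs+C\eta\|u\|.
$$

Next, $d^{\mathsf T}(\nabla G(x')-\nabla G(x))q'$ has absolute value at most $Ms+M^2s$, by (5). It also equals $\int_0^1\sum_iq_i'\,d^{\mathsf T}\nabla^2G_i(x+\tau u)u\,d\tau$. The Hessians of the $g_i$ are uniformly continuous on the ball of radius $M$, so

$$
|h^{\mathsf T}u|\le Cs+\zeta(\eta)\|u\|,
$$

where $\zeta(\eta)\to0$ as $\eta\to0$, independently of $s$ and of the class.

Let $\Pi$ be the orthogonal projector onto the orthogonal complement of $\operatorname{range}P+\mathbb R\bar h$, a space of dimension $n-r-1$. The three estimates give $\|u-\Pi u\|\le Cs+C(\eta+\zeta(\eta))\|u\|$. Fix $\eta$ so that the last coefficient is at most $1/2$. Then $\|u\|\le2\|\Pi u\|+Cs$. The image of the cell under $\Pi$ can be cut into $C(t_r/t_{r+1})^{n-r-1}$ pieces of diameter at most $t_{r+1}$. Their preimages in the cell have diameter at most $Ct_{r+1}$, and a bounded further subdivision proves the claim.

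Applying the claim successively, $X$ is a union of at most

$$
C\prod_{r=0}^{n-1}\Big(\frac{t_r}{t_{r+1}}\Big)^{n-r-1}=\frac{C\,t_0^{n-1}}{t_1\cdots t_{n-1}}
$$

sets of diameter at most $s$. Take a point $\bar x$ in one of them. By (5), the vectors $v$ associated with this set lie within $Cs$ of the ellipsoid $\{-\nabla f(\bar x)-\nabla G(\bar x)p:\|p\|\le M\}$. They thus lie in a box with sides $Ct_1,\dots,Ct_n$. Summing the volumes of these boxes gives at most $Ct_n=Cs$. □

**Proof of Theorem 2.1:** Let $N$ be the set of $\xi$ such that, for some $M$, we have $\sigma_k\xi\in B_M(\sqrt{\varepsilon_k})$ for infinitely many $k$. By Lemma 2.2, (4) and the Borel-Cantelli lemma, $N$ has measure zero. Fix $\xi\notin N$ and sequences as in the statement. We omit the index $k$. The symbols $O$ and $o$ refer to $k\to\infty$ with all other parameters fixed.

*Step 1: weights.* Define

$$
\omega_i:=\frac{\mu}{\mu+|g_i(x)|},\qquad G:=g^\omega,\qquad H:=\nabla^2L(x,\lambda).
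$$

The weights are constants for each $k$, and $H$ is bounded. We have $|G_i(x)|\le\mu$. By *iii)*, $|\lambda_i|/\omega_i=|\lambda_i|+|\lambda_ig_i(x)|/\mu=O(1)$ and $\theta_i/\omega_i^2\le2\theta_i+2\theta_ig_i(x)^2/\mu^2=O(1/\mu)$. Using *ii)*, there is $C_0>0$ with

$$
|\lambda_i|\le C_0\omega_i,\qquad u^{\mathsf T}Hu\ge-\frac{C_0}{\mu}\|\nabla G(x)^{\mathsf T}u\|^2-o(1)\|u\|^2\ \text{ for all }u.\tag{6}
$$

The choice of $\xi$ is used only through the following fact, valid along any subsequence.

**(F)** *Let $z=x+O(\sqrt\mu)$, $\omega_i\le\tilde\omega_i\le1$, $\tilde G:=g^{\tilde\omega}$, $\|d\|=1$ and $q=O(1)$. If $\tilde G(z)=O(\mu)$, $\nabla\tilde G(z)^{\mathsf T}d=O(\sqrt\mu)$ and $\nabla\tilde G(z)q=O(\sqrt\mu)$, then $\sum_iq_i\,d^{\mathsf T}\nabla^2\tilde G_i(z)d\to0$.*

Indeed, $p_i:=\lambda_i/\tilde\omega_i$ is bounded, and $\nabla f(z)+\sigma\xi+\nabla\tilde G(z)p=\nabla L(z,\lambda)+\sigma\xi=O(\sqrt\varepsilon)$. If the conclusion failed, then $\sigma_k\xi\in B_M(\sqrt{\varepsilon_k})$ for a fixed $M$ and infinitely many $k$.

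*Step 2: a curvature bound that does not depend on the radius.* For constants $T,R>0$, let

$$
D:=\{z\in\Omega:\|z-x\|\le R\sqrt\mu,\ \|G(z)\|_1\le T\mu\},\qquad C_T:=C_0(T+m)^2+2.
$$

We claim that, for large $k$,

$$
(z-x)^{\mathsf T}H(z-x)\ge-C_T\,\mu\quad\text{for all }z\in D.\tag{7}
$$

Suppose that (7) fails along a subsequence at points $z$, and let $u:=z-x$. Since $H$ is bounded, $\|u\|/\sqrt\mu$ is bounded away from zero. Taylor's formula gives

$$
G(z)-G(x)=\nabla G(x)^{\mathsf T}u+b+o(\mu),\qquad b_i:=\tfrac12u^{\mathsf T}\nabla^2G_i(x)u=O(\mu).
$$

The left side has norm at most $(T+m)\mu$. Hence $d:=u/\|u\|$ satisfies $\nabla G(x)^{\mathsf T}d=O(\sqrt\mu)$.

Fix $\tau\ge1$. Let $b'$ be the orthogonal projection of $b$ onto the span of the eigenvectors of $\nabla G(x)^{\mathsf T}\nabla G(x)$ with eigenvalues at most $\tau^2\mu$. Then $b-b'=\nabla G(x)^{\mathsf T}u'$ for some $u'$ with $\|u'\|\le\|b\|/(\tau\sqrt\mu)$. Put $q:=b'/\|b'\|$, or $q:=0$ if $b'=0$. Since $\|\nabla G(x)q\|\le\tau\sqrt\mu$, fact (F), applied at $x$ with weights $\omega$, gives

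$$
\|b'\|=q^{\mathsf T}b=\tfrac12\|u\|^2\sum_iq_i\,d^{\mathsf T}\nabla^2G_i(x)d=o(\mu).
$$

Therefore $\nabla G(x)^{\mathsf T}(u+u')=G(z)-G(x)+o(\mu)$, and (6) yields

$$
(u+u')^{\mathsf T}H(u+u')\ge-C_0(T+m)^2\mu-o(\mu).
$$

The left side differs from $u^{\mathsf T}Hu$ by at most $C\mu/\tau$, with $C$ independent of $\tau$ and $k$. Choosing $\tau\ge C$ contradicts the failure of (7).

*Step 3: an auxiliary problem over $\Omega$.* Let $z^0$ be a nearest point of $\Omega$ to $x$. The error bound and *iii)* give $z^0-x=O(\mu)$, so $\|G(z^0)\|_1\le C_1\mu$ for some constant $C_1$. Fix $\delta\in(0,1]$ and define, in this order,

$$
C_2:=(C_0+1)C_1+1,\qquad T:=\frac{2(C_2+2)}{\delta},\qquad\gamma:=\frac1{C_T},\qquad R^2:=\frac{2(C_2+2)}{\gamma\delta}.
$$

This is possible because $C_T$ does not depend on $R$. Consider

$$
\psi(z):=-\sum_i(\lambda_i+\delta\omega_i)g_i(z)-\frac{\delta}{2T\mu}\|G(z)\|^2+\frac\gamma2(z-x)^{\mathsf T}(H+\delta I)(z-x).
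$$

For large $k$ we have $z^0\in D$ and, by (6), $\psi(z^0)\le C_2\mu$.

If $z\in\Omega$, then $-\lambda^{\mathsf T}g(z)\ge0$ and $-\sum_i\omega_ig_i(z)=\|G(z)\|_1$. If also $z\in D$, then $\|G(z)\|^2\le T\mu\|G(z)\|_1$. Together with (7), this gives

$$
\psi(z)\ge\frac\delta2\|G(z)\|_1+\frac{\gamma\delta}2\|z-x\|^2-\frac\mu2\qquad\text{for all }z\in D.
$$

When either inequality defining $D$ is an equality, the right side exceeds $C_2\mu$. A minimizer $y$ of $\psi$ on the compact set $D$ therefore satisfies both inequalities strictly. It is a local minimizer of $\psi$ over $\Omega$.

*Step 4: the point $y$ satisfies (3) up to $O(\delta)$.* Let $\hat\lambda_i:=\lambda_i+\delta\omega_i\big(1+G_i(y)/(T\mu)\big)$. Then $0\le\hat\lambda_i-\lambda_i\le\delta\omega_i$, and

$$
\begin{aligned}
\nabla\psi(y)&=-\nabla g(y)\hat\lambda+\gamma(H+\delta I)(y-x),\\
\nabla^2\psi(y)&=-\sum_i\hat\lambda_i\nabla^2g_i(y)-\frac{\delta}{T\mu}\nabla G(y)\nabla G(y)^{\mathsf T}+\gamma(H+\delta I).
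\end{aligned}
$$

Since $y\to x^*$, Lemma 2.1 applies at $y$ for large $k$. Denote by $\nu(d)$ the multiplier it provides for $d\in S(y)$, and let $\nu:=\nu(0)$. These multipliers are uniformly bounded. Each vector $w(d):=\nu(d)-\hat\lambda$ satisfies

$$
\nabla g(y)w(d)=-\gamma(H+\delta I)(y-x)=O(\sqrt\mu).\tag{8}
$$

For those $k$ with $S(y)\ne\{0\}$, choose an arbitrary unit vector $d\in S(y)$. The second-order inequality of Lemma 2.1 reads

$$
\frac{\delta}{T\mu}\|\nabla G(y)^{\mathsf T}d\|^2\le\gamma\,(d^{\mathsf T}Hd+\delta)+\sum_iw_i(d)\,d^{\mathsf T}\nabla^2g_i(y)d.\tag{9}
$$

The right side is bounded, so $\nabla G(y)^{\mathsf T}d=O(\sqrt\mu)$.

Set $\tilde\omega_i:=1$ for $i\in A(y)$ and $\tilde\omega_i:=\omega_i$ otherwise. Then $\tilde G(y)=G(y)=O(\mu)$ and $\nabla\tilde G(y)^{\mathsf T}d=\nabla G(y)^{\mathsf T}d$. Let $w$ be either $w(d)$ or $w(0)$. The numbers $q_i:=w_i/\tilde\omega_i$ are bounded, because $w_i=-\hat\lambda_i=O(\omega_i)$ for $i\notin A(y)$. By (8) and (F),

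$$
\sum_iw_i\,d^{\mathsf T}\nabla^2g_i(y)d\to0.
$$

With $w=w(d)$, (9) now gives $d^{\mathsf T}Hd\ge-\delta-o(1)$. With $w=w(0)$, we obtain

$$
d^{\mathsf T}\nabla^2L(y,\nu)d=d^{\mathsf T}\nabla^2L(y,\hat\lambda)d+o(1)\ge-C_3\delta-o(1),
$$

where $C_3$ depends only on bounds for the derivatives of $g$ near $x^*$. As the sequence of directions was arbitrary, this holds uniformly over the unit vectors of $S(y)$.

Enlarging $C_3$ if necessary, (8) and *i)* give $\|\nabla L(y,\nu)\|\le C_3\delta+o(1)$. Since $\nabla\psi(y)=\nabla f(y)-\nabla L(y,\nu)$, we also have $\|\nu\|_1\le\kappa(\|\nabla f(x^*)\|+1+C_3\delta+o(1))$. Letting $\delta$ run through a sequence tending to zero, and choosing a large $k$ for each $\delta$, proves (3) and the bound on the multipliers. □

## 3 Algorithms satisfying the optimality condition

Hypothesis *iii)* of Theorem 2.1 keeps the product of the tangent multipliers and the complementarity residual bounded. We now show that the usual penalization terms provide this control under first-order constraint qualifications. For $\mu_k>0$, the augmented Lagrangian and interior point terms are

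$$
\Phi_k(x):=\frac1{2\mu_k}\Big(\sum_{i\in\mathcal E}(g_i(x)+\mu_k\bar\lambda^k_i)^2+\sum_{i\in\mathcal I}\max\{0,g_i(x)+\mu_k\bar\lambda_i^k\}^2\Big),\tag{AL}
$$

$$
\Phi_k(x):=\frac1{2\mu_k}\sum_{i\in\mathcal E}g_i(x)^2-\mu_k\sum_{i\in\mathcal I}\log(-g_i(x)).\tag{IP}
$$

In (AL), the estimates $\bar\lambda^k$ may be updated by any rule that keeps them in a fixed bounded subset of $\Lambda$. The multipliers associated with a point $x$ are as follows.

- For (AL), $\lambda_i:=\bar\lambda_i^k+g_i(x)/\mu_k$ and $\theta_i:=1/\mu_k$, except that $\lambda_i:=\theta_i:=0$ when $i\in\mathcal I$ and $\bar\lambda_i^k+g_i(x)/\mu_k<0$.
- For (IP), $\lambda_i:=g_i(x)/\mu_k$ and $\theta_i:=1/\mu_k$ if $i\in\mathcal E$, while $\lambda_i:=\mu_k/|g_i(x)|$ and $\theta_i:=\lambda_i^2/\mu_k$ if $i\in\mathcal I$.

The function $F_k(x):=f(x)+\sigma_k\xi^{\mathsf T}x+\Phi_k(x)$ has gradient $\nabla L(x,\lambda)+\sigma_k\xi$. We write $\nabla^2F_k(x):=Q(x,\lambda,\theta)$. This is its Hessian for (IP), and the substitute for the Hessian used in [5, 11] for (AL).

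**Algorithm 3.1.** *(Second-order method with a vanishing linear term)*

**Step 0 (Initialization):** Choose sequences satisfying (4), tolerances $\delta_k\to0^+$, a constant $c>0$ and $\xi\in\mathbb R^n$. Set $k:=1$.

**Step 1 (Solve subproblem):** Choose $\mu_k\in(0,\varepsilon_k]$ and, for (AL), $\bar\lambda^k$. Find $x^k$ in the domain of $F_k$ with

$$
\|\nabla F_k(x^k)\|\le c\sqrt{\varepsilon_k},\qquad\lambda_{min}(\nabla^2F_k(x^k))\ge-\delta_k.
$$

**Step 2:** Increase $k$ by one and return to Step 1.

As usual, we assume that Step 1 can be completed and we study feasible limit points.

**Theorem 3.1.** *Let $\xi$ lie outside the null set $N$ of Theorem 2.1, and let $x^*$ be a feasible limit point of a sequence generated by Algorithm 3.1. Assume that $x^*$ satisfies the error bound in case (AL), or MFCQ in case (IP). Then the hypotheses of Theorem 2.1 hold, and $x^*$ is an ECAKKT2 point of (2).*

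**Proof:** We work along a subsequence converging to $x^*$ and omit $k$. Step 1 gives *i)* and *ii)*, so we verify *iii)*.

For (AL), boundedness of the multipliers under the error bound is known from [2]. We include the short argument. Let $r_i:=g_i(x)$ for $i\in\mathcal E$ and $r_i:=\max\{0,g_i(x)\}$ for $i\in\mathcal I$. Then $\lambda=r/\mu+O(1)$, so *i)* implies $\nabla g(x)r=O(\mu)$. A nearest point $z\in\Omega$ to $x$ satisfies $\|x-z\|\le\kappa\|r\|$ and $r^{\mathsf T}g(z)\le0$. Thus

$$
\|r\|^2\le r^{\mathsf T}(g(x)-g(z))=(\nabla g(x)r)^{\mathsf T}(x-z)+O(\|r\|^3)=O(\mu\|r\|)+O(\|r\|^3).
$$

Since $r\to0$, we get $r=O(\mu)$. Hence $\lambda=O(1)$ and $V(x)=O(\mu)$. If $\theta_i\ne0$, then $g_i(x)=\mu(\lambda_i-\bar\lambda_i)=O(\mu)$. If $\theta_i=0$, then $\lambda_i=0$. This proves *iii)*.

For (IP), $\lambda_i\to0$ for $i\notin A(x^*)$. If $\lambda$ were unbounded, a limit of $\lambda/\|\lambda\|$ along a subsequence with $\|\lambda\|\to\infty$ would contradict MFCQ. So $\lambda=O(1)$, $\theta=O(1/\mu)$ and $V(x)=O(\mu)$. Finally, $|\lambda_ig_i(x)|=\theta_ig_i(x)^2$, and this number is $\mu$ for $i\in\mathcal I$ and $\mu\lambda_i^2$ for $i\in\mathcal E$. □

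The set $N$ does not depend on the initial point, the subproblem solver or the multiplier updates. One Gaussian draw of $\xi$ is therefore valid, with probability one, for all runs on a given problem with the given schedule.

The next three examples concern the linear term, its size, and the error bound. The first exploits scale invariance, as does the example of Gould and Toint [10] for the condition on the critical cone.

**Example 3.1.** *(The linear term cannot be omitted.)* Write the constraints of (1) as $g_i\le0$ by changing signs, and take $\xi:=0$ and $\bar\lambda^k:=0$. The substitution $x=(\sqrt{\mu_k}u_1,\sqrt{\mu_k}u_2,\mu_ku_3)$ turns $F_k/\mu_k$ into a function of $u$ that is independent of $k$. It is stationary at $(3/\sqrt2,0,3/2)$ for (IP), and at $(1/\sqrt2,0,-2/3)$ for (AL). The respective Hessians are

$$
\begin{pmatrix}1&0&\frac1{3\sqrt2}\\0&\frac16&0\\\frac1{3\sqrt2}&0&\frac12\end{pmatrix},\qquad\begin{pmatrix}4&0&2\sqrt2\\0&\frac{19}6&0\\2\sqrt2&0&3\end{pmatrix},
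$$

and both are positive definite. Hence strict local minimizers of $F_k$ converge to the origin, which is a CAKKT2 point.

At any feasible $y$, all active gradients equal $-e_3$, so $e_2\in S(y)$. Moreover, $e_2^{\mathsf T}\nabla^2L(y,\nu)e_2\le-1/6$ for all $\nu\ge0$. Thus ECAKKT2 and WSOC fail at the origin. By Theorem 3.1, for almost every $\xi$ the origin is not a limit point of either method.

**Example 3.2.** *(The threshold $1/(2n)$ cannot be raised.)* Let $s_k:=2^{-k}$, $\mu_k:=\varepsilon_k:=s_k^2$ and $\sigma_k:=\varepsilon_k^\beta$, with $\beta>1/(2n)$. Take the single constraint $g(x):=-x_1^2\le0$, for which the error bound is trivial. Use (AL) with $\bar\lambda^k:=2$ and $c:=4$. At points with $x_1=s_k$ we have $\lambda=1$, $\theta=1/\varepsilon_k$ and $\Gamma=2\varepsilon_k$.

We construct $f\in C^2$ with $\nabla^2f(0)=-e_1e_1^{\mathsf T}$ such that, for *every* $\xi$, Step 1 accepts for large $k$ points $x^k\to0$. The origin is not an ECAKKT2 point, since $e_1\in S(y)$ and $e_1^{\mathsf T}\nabla^2L(y,\nu)e_1\le-1/2$ for all $y$ near $0$ and $\nu\ge0$.

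If $\beta>1/2$, take $f:=-x_1^2/2$ and $x^k:=s_ke_1$. Otherwise $n\ge2$ and $\sigma_k\ge s_k$. Let $r_k:=k^2\sigma_k$, and let $J_k$ be the set of integers $j$ with $|j|\le k\sigma_k/s_k$. Then

$$
|J_k|\,r_k^{n-1}\le3k^{2n-1}s_k^{2\beta n-1},
$$

so the numbers $r_k|J_k|^{1/(n-1)}$ are summable. We can therefore line up cubes in the hyperplane $x_1=0$, with sides proportional to these numbers, that converge to the origin. Placing a grid in each cube, we obtain disjoint closed balls of radius $2r_k$, with centers $z^{k,j}$, $j\in J_k$, in this hyperplane. The balls avoid the origin and converge to it as $k\to\infty$.

Let $\chi$ be smooth, equal to one on the unit ball and supported in the ball of radius two. Define

$$
f(x):=-\frac{x_1^2}2+\sum_k\sum_{j\in J_k}\chi\Big(\frac{x-z^{k,j}}{r_k}\Big)\Big(js_kx_1+\frac{\|x-z^{k,j}\|^2}{2k}\Big).
$$

The summands have disjoint supports and $C^2$ norms $O(1/k)$. Hence $f\in C^2$, with the required Hessian at the origin. Given $\xi$ and a large $k$, choose $j\in J_k$ with $|js_k+\sigma_k\xi_1|\le s_k$, and set

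$$
x^k:=z^{k,j}+s_ke_1-k\sigma_k(\xi-\xi_1e_1).
$$

Then $\|x^k-z^{k,j}\|<r_k$. The gradient $\nabla F_k(x^k)=(js_k+\sigma_k\xi_1-3s_k+s_k/k)e_1$ has norm at most $4s_k$, and $\nabla^2F_k(x^k)=e_1e_1^{\mathsf T}+I/k$ is positive definite.

**Example 3.3.** *(The error bound cannot be omitted.)* Minimize $b^{\mathsf T}x$ subject to $g(x):=x_2(x_1^2+x_2^2)=0$. For $b=(0,-1)$, the function $b^{\mathsf T}u+g(u)^2/2$ is stationary at $(0,t)$, where $3t^5=1$, with Hessian $\operatorname{diag}(2t^4,15t^4)$. By the implicit function theorem, it has a nearby strict local minimizer $u(b)$ for all $b$ near $(0,-1)$.

Fix such a $b$ with $b_1\ne0$. For every $\xi$ and large $k$, the point $\mu_k^{1/5}u(b+\sigma_k\xi)$ is a strict local minimizer of $F_k$ in case (AL) with $\bar\lambda^k=0$. These points converge to the origin. However, the first component of $\nabla L(y,\nu)$ equals $b_1$ at every feasible $y$, so ECAKKT2 fails.

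## 4 Strength of the optimality condition

To compare ECAKKT2 with a whole class of conditions at once, we isolate a property shared by the usual sequential ones. We give $C^2(\mathbb R^n)$ the metrizable topology of uniform convergence, on compact sets, of functions and their first two derivatives.

**Definition 4.1.** A *closed optimality condition* is a closed subset of $\Omega\times C^2(\mathbb R^n)$ that contains every pair $(y,\varphi)$ such that $y$ is a local minimizer of $\varphi$ over $\Omega$.

For instance, CAKKT2 holds at local minimizers ([11, Theorem 2.1]). If it holds at pairs $(y^j,f_j)\to(x^*,f)$, choose for each $j$ a term of the corresponding sequence that is within $1/j$ of $y^j$ and has residuals below $1/j$. These terms form a CAKKT2 sequence for $(x^*,f)$, so CAKKT2 is a closed optimality condition. Since $A(y^j)\subset A(x^*)$ for large $j$, the same argument applies to AKKT2 ([3]) and $\tilde S$-SAKKT2 ([13]). It also applies to the property of being a limit of approximate second-order points of the quadratic penalty function, with vanishing tolerances and diverging penalty parameters. Definition 4.1 involves only $\Omega$, so these conditions may be written for any $C^2$ description of the feasible set.

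**Theorem 4.1.** *For $x^*\in\Omega$, consider the statements:*

*a) (3) holds with a bounded sequence $\{\nu^k\}$;*

*b) $x^*$ is an ECAKKT2 point;*

*c) there are quadratic polynomials $\pi_k\to0$ and strict local minimizers $y^k$ of $f+\pi_k$ over $\Omega$ with $y^k\to x^*$;*

*d) $(x^*,f)$ satisfies every closed optimality condition.*

*Then a) ⇒ b) ⇒ c) ⇒ d). If the error bound holds at $x^*$, the four statements are equivalent, and they hold whenever $x^*$ is a local minimizer.*

**Proof:** The implications a) ⇒ b) and c) ⇒ d) are immediate.

Assume (3). Adding $1/k$ to the multipliers of the active inequalities, and enlarging $\delta_k$ accordingly, we may suppose that these multipliers are positive. Let

$$
\pi_k(z):=-\nabla L(y^k,\nu^k)^{\mathsf T}(z-y^k)+\delta_k\|z-y^k\|^2.
$$

Then $y^k$ is a KKT point for $f+\pi_k$ with a strictly complementary multiplier, so its critical cone is $S(y^k)$. On this cone the Hessian form of the Lagrangian is at least $\delta_k\|d\|^2$. The second-order sufficient condition gives c).

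Now assume the error bound, with constant $\kappa$. First let $y\in\Omega$, close to $x^*$, be a local minimizer of some $\varphi\in C^2$. Then $y$ is the unique minimizer of $\hat\varphi:=\varphi+\|\cdot-y\|^4$ on the intersection of $\Omega$ with a small closed ball centered at $y$. Take $\mu_k:=\varepsilon_k:=4^{-k}$, $\sigma_k:=1/k$, $\bar\lambda^k:=0$, and $\xi$ outside the null set associated with $\hat\varphi$. Let $x^k$ minimize on this ball the function $F_k$ of case (AL), built from $\hat\varphi$. Since $F_k(x^k)\le F_k(y)$, every limit point of $\{x^k\}$ is feasible and has value at most $\hat\varphi(y)$. Hence $x^k\to y$.

For large $k$, $x^k$ is thus an unconstrained local minimizer of $F_k$. Replace $\max\{0,g_i\}^2$ by $g_i^2$ when $g_i(x^k)\ge0$, and by zero otherwise. The resulting $C^2$ function majorizes $F_k$ near $x^k$ and agrees with it at $x^k$. It follows that $\nabla F_k(x^k)=0$ and that $\nabla^2F_k(x^k)$ is positive semidefinite. By Theorems 3.1 and 2.1, (3) holds at $y$ for $\hat\varphi$, and hence for $\varphi$, with multipliers bounded by $\kappa(\|\nabla\varphi(y)\|+2)$.

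The closure of the set of all pairs $(y,\varphi)$ with $y$ a local minimizer of $\varphi$ over $\Omega$ is a closed optimality condition. So d) provides such pairs $(y^j,f_j)\to(x^*,f)$. For each large $j$, apply the preceding argument and choose a term within $1/j$ of $y^j$, with residuals below $1/j$. The multipliers are uniformly bounded, which proves a). Finally, local minimizers satisfy d) by definition. □

Statement c) is a condition of the kind expressed by closures of second-order subjets in the theory of viscosity solutions ([8]). Note that the constraints in c) are not perturbed. Theorems 3.1 and 4.1 together show that, under the hypotheses of Theorem 3.1, no closed optimality condition can give more information about a limit point than Algorithm 3.1 already guarantees.

Unlike CAKKT2, ECAKKT2 need not hold at local minimizers without a constraint qualification. It fails for the problem of minimizing $x$ subject to $x^2=0$.

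We now determine when ECAKKT2 implies WSOC.

**Definition 4.2.** The point $x^*\in\Omega$ satisfies *critical subspace continuity* (CSC) if, for every $d\in S(x^*)$, we have $\operatorname{dist}(d,S(y))\to0$ as $y\to x^*$ with $y\in\Omega$.

**Theorem 4.2.** *Let the error bound hold at $x^*\in\Omega$. Then CSC holds at $x^*$ if, and only if, ECAKKT2 at $x^*$ implies WSOC at $x^*$ for every $f\in C^2(\mathbb R^n)$.*

**Proof:** Assume CSC and ECAKKT2. By Theorem 4.1, we may take $\nu^k\to\nu$ in (3). Then $\nu\in\Lambda(x^*)$ and $\nabla L(x^*,\nu)=0$. Each $d\in S(x^*)$ is a limit of vectors $d^k\in S(y^k)$, and passing to the limit in (3) gives WSOC.

Assume that CSC fails. Then there are $d\in S(x^*)$ and $\Omega\ni y^k\to x^*$ such that the orthogonal projectors $P_k$ onto $S(y^k)^\perp$ converge to a projector $P$ with $Pd\ne0$. Let $f(z):=-\frac12\|P(z-x^*)\|^2$. Then (3) holds with $\nu^k:=0$ and $\delta_k:=\|P-P_k\|+1/k$.

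Let $\nu$ be any Lagrange multiplier at $x^*$. Since $\nabla f(x^*)=0$, the function $\nu^{\mathsf T}g$ vanishes at $x^*$ together with its gradient. It is also nonpositive on $\Omega$. The error bound provides feasible points of the form $x^*+td+O(t^2)$, whence $\sum_i\nu_i\,d^{\mathsf T}\nabla^2g_i(x^*)d\le0$. Therefore $d^{\mathsf T}\nabla^2L(x^*,\nu)d\le-\|Pd\|^2<0$, and WSOC fails. □

**Corollary 4.1.** *Under the hypotheses of Theorem 3.1, if CSC holds at $x^*$, then $x^*$ satisfies WSOC.*

Under the error bound, the linearized and tangent cones coincide at feasible points near $x^*$, so $S(y)$ is the largest subspace contained in the tangent cone to $\Omega$ at $y$. Thus CSC depends only on the set $\Omega$. It holds whenever $\Omega$ is locally the image of a polyhedron under a diffeomorphism, whatever redundant constraints are present. It also holds when $\{\nabla g_i(y)\}_{i\in A(x^*)}$ has constant rank for *feasible* $y$ near $x^*$, because the orthogonal complement of these gradients then varies continuously and is contained in $S(y)$.

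Suppose that the error bound holds and that some closed optimality condition implies WSOC at $x^*$ for all objective functions. By Theorems 4.1 and 4.2, CSC holds. Under the error bound, CSC is therefore implied by CAKKT2-regularity ([11, Theorem 4.3]). It is also implied by any assumption on the constraints that guarantees WSOC at all limit points of the unperturbed method (AL), which is the type of assumption sought in [1, 4]. These implications are strict: in problem (1), MFCQ and CSC hold, while CAKKT2 and the unperturbed methods accept a point that violates WSOC.

## 5 Conclusions

Under an error bound, the search for stronger closed second-order conditions ends with the one in which infeasibility and both complementarity measures are zero. A linear term in almost any direction, vanishing according to (4), makes the feasible limit points of the augmented Lagrangian method satisfy it. The same holds for the interior point method under MFCQ. The subproblems remain unconstrained and are solved with the usual gradient and eigenvalue tests, with no direct control of the tangent multipliers. Under the error bound, the condition implies WSOC for all objective functions exactly when CSC holds.

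The results are asymptotic. The feasible points in (3) certify the quality of the limit, but the algorithm does not compute them. Our analysis requires $\mu_k\to0$, so it does not cover runs with bounded penalty parameters. We have not settled the borderline exponent $\beta=1/(2n)$, nor the best exponent under MFCQ.

## References

[1] R. Andreani, G. Haeser, R. W. Prado, M. L. Schuverdt, and L. D. Secchin. Global convergence of a second-order augmented Lagrangian method under an error bound condition. *Optimization Online*, 2024, revised 2025.

[2] R. Andreani, G. Haeser, R. W. Prado, and L. D. Secchin. Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. *Optimization Online*, 2025, revised 2026.

[3] R. Andreani, G. Haeser, A. Ramos, and P. J. S. Silva. A second-order sequential optimality condition associated to the convergence of optimization algorithms. *IMA Journal of Numerical Analysis*, 37:1902–1929, 2017.

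[4] R. Andreani, G. Haeser, M. da Rosa, and T. P. Silveira. Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. *arXiv:2612.11373*, 2026.

[5] R. Andreani, J. M. Martínez, and M. L. Schuverdt. On second-order optimality conditions for nonlinear programming. *Optimization*, 56:529–542, 2007.

[6] M. Anitescu. Degenerate nonlinear programming with a quadratic growth condition. *SIAM Journal on Optimization*, 10:1116–1135, 2000.

[7] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems.* Springer, 2000.

[8] M. G. Crandall, H. Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the American Mathematical Society*, 27:1–67, 1992.

[9] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization*, 26:513–534, 2016.

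[10] N. I. M. Gould and Ph. L. Toint. A note on the convergence of barrier algorithms to second-order necessary points. *Mathematical Programming*, 85:433–438, 1999.

[11] G. Haeser. A second-order optimality condition with first- and second-order complementarity associated with global convergence of algorithms. *Computational Optimization and Applications*, 70:615–639, 2018.

[12] G. Haeser. Some theoretical limitations of second-order algorithms for smooth constrained optimization. *Operations Research Letters*, 46:295–299, 2018.

[13] H. Li, Y. Yamakawa, E. H. Fukuda, and N. Yamashita. A strong second-order sequential optimality condition for nonlinear programming problems. *arXiv:2503.01430*, 2025.

[14] S. M. Robinson. Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM Journal on Numerical Analysis*, 13:497–513, 1976.

[15] J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research*, 4:425–430, 1979.

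[16] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264:495–515, 1983.
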